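# FROM MONOTONE BAYES RULES TO THE KIEFER–WOLFOWITZ ESTIMATOR: A HIERARCHY OF SHAPE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the univariate Gaussian compound decision problem with unit variances, Koenker and Mizera (2014) studied two maximum likelihood estimators. One requires only that the implied Bayes rule be monotone; the other, due to Kiefer and Wolfowitz, estimates the prior. We show that they are the two ends of a hierarchy of convex problems, whose $k$th member imposes a local inequality on the first $2k$ derivatives of the marginal density. Every density obeying this constraint is uniformly within $3\cdot2^{-k}$ of a Gaussian mixture. If the sample lies in an interval of length $2R\ge2$ and $k\ge50R^2$, the shape constrained estimator *equals* the Kiefer–Wolfowitz estimator. For arbitrary means, the expected total squared difference between the two rules tends to zero when $k\ge4\log_2n$. An oracle inequality holds at every order. For bounded means it shows that monotonicity alone attains the oracle's total risk, up to a factor $1+o(1)$, whenever that risk grows faster than $\log^2n$. For fixed $k$ and iid means from a compactly supported prior, the total regret has exact order $n^{3/(4k+1)}$ if the prior has more than $k$ support points, and is $O(\log^2n)$ otherwise.

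## 1. Introduction

Nonparametric empirical Bayes methods follow one of two strategies, contrasted by Efron (2014). They estimate either the marginal density of the observations, as in Brown and Greenshtein (2009), or the prior, as in Jiang and Zhang (2009). The first is more direct, but its fitted density need not come from any prior (Datta and Polson, 2025), and in the Poisson model it can be substantially less accurate (Shen and Wu, 2022). Our objective is to find out how much must be imposed on the marginal density for the distinction to disappear.

We observe $Y_i\sim\mathcal N(\mu_i,1)$, $i=1,\dots,n$, and estimate $\mu=(\mu_1,\dots,\mu_n)$ under total squared error loss. For a prior $F$ with marginal density $g=\varphi*F$, the Bayes rule is given by Tweedie's formula,

$$\delta(y)=y+g'(y)/g(y). \tag{1}$$

This function is nondecreasing, a fact exploited by van Houwelingen and Stijnen (1983). Koenker and Mizera (2014) proposed maximizing the likelihood over *all* densities for which (1) is nondecreasing, and argued that no further regularization is needed. In their simulations this rule came close to the one based on the Kiefer and Wolfowitz (1956) estimator of $F$, but stayed behind it. Much has since been learned about the latter estimator; see Polyanskiy and Wu (2020), Chen and Wu (2026) and Han, Shen, and Wu (2026). We know of no published oracle inequality for the former, nor of a result connecting the two.

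Monotonicity says that the posterior variance implied by $g$ is nonnegative. It is the first in a sequence of local conditions, the $k$th of which says that the implied posterior moments up to order $2k$ form a positive semidefinite Hankel matrix. Each condition defines a convex maximum likelihood problem in which neither a prior nor a bandwidth appears. We find three thresholds along this sequence.

- Order one is enough for ratio optimality, for bounded means whose oracle total risk grows faster than $\log^2n$.
- An order of at least a constant times $\log n/\log\log n$ is necessary and sufficient for polylogarithmic regret, when the means are iid from a compactly supported prior with a density bounded below on some interval.
- At an order proportional to the squared range of the sample the hierarchy terminates, and the solution is the Kiefer–Wolfowitz estimator itself. For a nondegenerate Gaussian prior this happens, with high probability, at an order between two constant multiples of $\log n$.

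Section 2 introduces the constraints, Section 3 relates them to the Kiefer–Wolfowitz estimator, and Section 4 treats risk. Proofs are in the Appendix.

## 2. Shape Constraints of Higher Order

Write $M=g/\varphi$ and $D=d/dy$. For a mixture, $M(y)=\int e^{\mu y-\mu^2/2}dF(\mu)$, so every polynomial $q$ satisfies

$$q(D)M(y)=M(y)\,\mathbb E(q(\mu)\mid Y=y). \tag{2}$$

This is the higher order form of (1); see Efron (2011). It suggests defining $\mathcal G_k$ as the set of positive continuous probability densities for which

$$p(D)^2M\ge0\quad\text{for every real polynomial $p$ of degree at most $k$}, \tag{3}$$

in the sense of distributions. For smooth $g$, this says that the matrix $(M^{(i+j)}(y))_{0\le i,j\le k}$ is positive semidefinite at each $y$. In general $M^{(2k)}$ is a nonnegative measure, and we take $M^{(2k-1)}$ to be right continuous. Let $\mathcal G_\infty$ denote the set of mixtures $\varphi*F$. These sets are convex, and $\mathcal G_1\supset\mathcal G_2\supset\dots\supset\mathcal G_\infty$.

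For $k=1$, (3) says that $e^{-ay}M(y)$ is convex for every $a$, or equivalently that $K=\log M$ is convex. This is the constraint of Koenker and Mizera. For $k=2$ and smooth $K$ with $K''>0$, it adds Pearson's inequality between skewness and kurtosis, $K''K^{(4)}+2(K'')^3\ge(K''')^2$.

The estimator of order $k$, denoted $\hat g_k$, is any measurably chosen solution of

$$L_k(Y)=\max\Big\{\sum_{i=1}^n\log\frac{g(Y_i)}{\varphi(Y_i)}\ \Big|\ g\in\mathcal G_k\Big\}. \tag{4}$$

Substituting it in (1) gives the rule $\hat\delta_k$ and the estimates $\hat\mu_k=(\hat\delta_k(Y_i))_{i\le n}$. Lemma 2 in the Appendix shows that solutions exist and that $\hat\mu_k$ is almost surely unique. Our first result measures how far (3) falls short of guaranteeing a prior.

**Theorem 1.** *For every $k\ge1$ and $g\in\mathcal G_k$ there is a probability measure $F$ such that*

$$\|g-\varphi*F\|_\infty\le7\varphi(0)\,2^{-k}.$$

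*Conversely, $\mathcal G_k$ contains a density at uniform distance at least $e^{-43k}$ from every mixture.*

*Remark 1.* The prior is explicit. At each $y$, Gauss quadrature converts the implied posterior moments into a distribution with at most $k$ atoms, and $F$ is the average of these distributions under $g$. No support or tail condition is needed.

*Remark 2.* Letting $k\to\infty$ gives $\bigcap_k\mathcal G_k=\mathcal G_\infty$, a case of the representation of exponentially convex functions due to Bernstein (1929) and Widder (1934). Theorem 1 is a finite order version of that case. Exponential convexity of finite order appears in the theory of inequalities (Pečarić and Perić, 2012), and relaxing a measure to its truncated moment matrices is the idea of Lasserre (2001). The closest statistical analogue we know is the scale of $k$-monotone densities studied by Balabdaoui and Wellner (2007).

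## 3. Non-parametric Maximum Likelihood

The Kiefer–Wolfowitz estimator is $\hat g_\infty$. It is reached after finitely many steps.

**Theorem 2.** *(i) Suppose the sample lies in an interval of length $2R$, where $R\ge1$, and that $k\ge50R^2$. Then problem (4) has the same solutions over $\mathcal G_k$ as over $\mathcal G_\infty$.*

*(ii) For any sample and any finite $k$, a solution $\hat g_k$ that is a mixture has at most $k$ components.*

*(iii) Let $n\ge2$ and $2^k\ge14n$. Then $0\le L_k-L_\infty\le14n^22^{-k}$ for every sample, and*

$$\sup_{\mu\in\mathbb R^n}\mathbb E_\mu\|\hat\mu_k-\hat\mu_\infty\|^2\le80\,n^3\sqrt{\log n}\;2^{-k}.$$

*Remark 3.* Parts (i) and (ii) imply that the Kiefer–Wolfowitz prior has at most $\lceil50R^2\rceil$ atoms. A bound of this order is the self-regularization theorem of Polyanskiy and Wu (2020), who proved it by counting zeros of an entire function. The argument here uses only real variables, and shows that this mixture remains optimal in the much larger class $\mathcal G_k$.

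*Remark 4.* For iid means from a subgaussian prior, $R^2=O(\log n)$ with probability tending to one. The two estimators then coincide at order $C\log n$. For a nondegenerate Gaussian prior, the Kiefer–Wolfowitz estimator needs at least $c\log n$ atoms (Polyanskiy and Wu, 2020, Remark 1), so by (ii) this order cannot be reduced. Part (iii) shows that $k\ge4\log_2n$ gives an asymptotically equivalent rule however widely the means are spread.

## 4. Risk Performance

Let the $\mu_i$ be independent of one another and of the errors, and let $F$ be the average of their distributions. This covers both fixed and iid means. With $g=\varphi*F$ and $\delta$ as in (1), put

$$\mathcal R=\sum_i\mathbb E(\delta(Y_i)-\mu_i)^2,\qquad \mathrm{Reg}_k=\mathbb E\|\hat\mu_k-\mu\|^2-\mathcal R .$$

Thus $\mathcal R$ is the total risk of the best rule that applies one fixed function to every coordinate. The spread of the means enters through

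$$d_n=(\log n)^{3/2}\int\min\{1,ng(y)\}\,dy.$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n\ge3$, all finite $k\ge1$ and all $k\le k'\le\infty$,*

$$\mathrm{Reg}_{k'}\le(2k)^C\big\{d_n+d_n^{1-\gamma}\mathcal R^{\gamma}\big\},\qquad\gamma=\frac3{4k+1}. \tag{5}$$

*Remark 5.* If the means lie in an interval of length $W$, then $d_n\le C(W+\sqrt{\log n})(\log n)^{3/2}$. Every rule in the hierarchy, including the monotone one, therefore has risk at most $(1+o(1))\mathcal R$ when

$$\frac{\mathcal R}{(W+\sqrt{\log n})(\log n)^{3/2}}\to\infty.$$

Theorem 1 of Jiang and Zhang (2009) reaches this conclusion for the Kiefer–Wolfowitz rule, and for approximate versions of it, with exponent $9/2$ in place of $3/2$.

The exponent $\gamma$ is exact, and it is attained prior by prior. Let $|p|$ denote the Euclidean norm of the coefficients of a polynomial.

**Theorem 4.** *Let the means be iid from a prior $F$ supported in $[-A,A]$.*

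*(i) There are positive constants $c_0,C,n_0$, depending only on $A$, with the following property. If $n\ge n_0$, $1\le k\le c_0\log n/\log\log n$, and*

$$\int p^2dF\ge e^{-Ak}|p|^2\quad\text{whenever }\deg p\le k, \tag{6}$$

*then*

$$(2k)^{-C}n^{3/(4k+1)}\le\mathrm{Reg}_k\le(2k)^Cn^{3/(4k+1)}.$$

*(ii) If $F$ has at most $k$ support points, then $\mathrm{Reg}_k\le C(k,A)\log^2n$ for all $n\ge3$.*

*Remark 6.* For fixed $k$, every compactly supported prior with more than $k$ support points satisfies (6) once $A$ is enlarged. The two parts thus cover all compactly supported priors. Under a two-point prior, the iid analogue of the main simulation design of Koenker and Mizera, the monotone rule has regret of order $n^{3/5}$. Adding Pearson's inequality reduces this to $O(\log^2n)$.

**Corollary.** *Let the means be iid from a compactly supported prior that dominates a positive multiple of Lebesgue measure on some interval. Then $\mathrm{Reg}_{k_n}=O(\log^Cn)$ for some $C$ if and only if $\liminf k_n\log\log n/\log n>0$.*

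The best possible total regret over priors on a fixed interval has order $(\log n/\log\log n)^2$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026). The Corollary identifies the orders at which shape constraints come within logarithmic factors of this benchmark. It does not identify the power of the logarithm.

## 5. Conclusion

In the Gaussian problem, maximum likelihood estimation of the prior is itself a form of shape constrained density estimation, at a finite and typically logarithmic order. Monotonicity already secures first order efficiency under the condition of Remark 5, and each further constraint lowers the exponent of the regret by a known amount.

These results concern exact maximizers in the univariate model with equal variances. Since (3) is a local linear matrix inequality, its discretizations are banded semidefinite programs. We have not studied their numerical behavior.

## Appendix A

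Since $p(D)(e^{ay}N)=e^{ay}p(D+a)N$, condition (3) is preserved when $M$ is multiplied by an exponential. In particular $\mathcal G_k$ is translation invariant. We use two other elementary facts.

First, suppose $N\ge0$, $N(0)=0$, and $e^{-ay}N$ is convex for all $a$. Then $N\equiv0$. Indeed, for $0<y<z$ we have $N(y)\le(y/z)e^{-a(z-y)}N(z)\to0$ as $a\to\infty$, and negative $y$ is symmetric.

Second, let $P$ be monic of degree $2k$ with real roots, and let $G(t)$ be the divided difference of $x\mapsto e^{xt}$ at those roots. By the Hermite–Genocchi formula,

$$G(t)=\frac{t^{2k-1}}{(2k-1)!}\,\mathbb Ee^{\xi t}$$

for a random variable $\xi$ taking values in their convex hull. If $P(D)w=\sigma$ is a measure and $w^{(j)}(0)=0$ for $j<2k$, variation of constants gives

$$w(y)=\int|G(y-t)|\,\sigma(dt). \tag{7}$$

The integral is over $(0,y]$ for $y>0$, and over $(y,0]$ for $y<0$.

The next lemma generalizes the tangent line of a convex function. Its proof follows the classical Markov–Krein argument; see Karlin and Studden (1966).

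**Lemma 1.** *Let $g\in\mathcal G_k$, with $k$ finite. For every $y$ there is a positive measure $F_y$, with at most $k$ atoms and mass at most one, such that $g_y=\varphi*F_y$ satisfies $g_y\le g$ everywhere and $g_y^{(j)}(y)=g^{(j)}(y)$ for $j<2k$.*

*Proof.* Take $y=0$ and put $\ell(q)=q(D)M(0)$ for $\deg q<2k$.

Suppose first that $\ell(p^2)>0$ for all nonzero $p$ of degree less than $k$. Gauss quadrature gives $\ell(q)=\sum_{j\le k}c_jq(a_j)$, where $c_j>0$ and the $a_j$ are the real roots of the monic orthogonal polynomial $p$ of degree $k$. The function $M_0(y)=\sum c_je^{a_jy}$ has the same derivatives at zero as $M$ through order $2k-1$. Also $p(D)^2(M-M_0)=p(D)^2M\ge0$. Hence $M\ge M_0$ by (7). Take $F_0=\sum c_je^{a_j^2/2}\delta_{a_j}$, whose mass is $\int M_0\varphi\le1$.

Otherwise, let $p$ be monic of least degree $r$ with $\ell(p^2)=0$, so that $1\le r<k$. The continuous function $N=p(D)^2M$ satisfies the hypotheses of the first fact, and so vanishes. By Cauchy–Schwarz, $p$ is the orthogonal polynomial of degree $r$. The preceding argument at order $r$ then gives $M=M_0$, so $g$ is itself a mixture with $r$ components. ∎

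The construction is measurable in $y$. For standard normal $Z$, Fourier inversion gives $\|\varphi^{(j)}\|_\infty\le\varphi(0)\mathbb E|Z|^j\le\varphi(0)\sqrt{j!}$. The Hermite norms give $\|\varphi^{(j)}\|_1\le\sqrt{j!}$. Applying Lemma 1 at orders $k$ and one, we get

$$|g^{(j)}|\le\varphi(0)\sqrt{j!}\quad(j<2k),\qquad g(y)\le\varphi\big(g'(y)/g(y)\big). \tag{8}$$

For mixtures, the last inequality appears in Jiang and Zhang (2009).

**Lemma 2.** *For $1\le k\le\infty$, the maximum in (4) is attained. Every solution satisfies*

$$\sum_i\tilde g(Y_i)/\hat g_k(Y_i)\le n\quad\text{for all }\tilde g\in\mathcal G_k, \tag{9}$$

$$\hat g_k(Y_i)\ge\varphi(0)/n,\qquad|\hat\delta_k(Y_i)-Y_i|\le\sqrt{2\log n}. \tag{10}$$

*The function $L_k$ is convex on $\mathbb R^n$, and $\hat\mu_k=\nabla L_k$ almost everywhere.*

*Proof.* For $k=\infty$, existence is classical (Lindsay, 1983). For finite $k$, (8) shows that a maximizing sequence has a locally uniformly convergent subsequence. The limit satisfies (3) and has mass at most one. It is positive at the observations, and hence everywhere by the first fact. Its mass must be one, since otherwise rescaling would increase the likelihood.

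Differentiating along the segment from $\hat g_k$ to $\tilde g$ gives (9). Taking $\tilde g=\varphi(\cdot-Y_i)$ and using (8) gives (10). Finally, $L_k$ is a maximum of convex functions of $Y$, and $\hat\mu_k$ is a subgradient of one that attains the maximum. It is therefore a subgradient of $L_k$. ∎

*Proof.* [Theorem 1] Define $F(d\theta)=\int\varphi(y-\theta)F_y(d\theta)\,dy$. Its mass is $\int g_y(y)dy=\int g=1$.

Write $\varphi_s$ for the $\mathcal N(0,s)$ density and $\psi=\varphi_2$. Expanding $\varphi(x-\theta)$ in Hermite polynomials of $\theta-y$ gives

$$\varphi(x-\theta)\varphi(y-\theta)=\sum_{j\ge0}\frac{(-1)^j}{j!}\psi^{(j)}(x-y)\,\varphi^{(j)}(y-\theta).$$

Since $\|\psi^{(j)}\|_1\le2^{-j/2}\sqrt{j!}$, we may integrate term by term:

$$(\varphi*F)(x)=\sum_{j\ge0}\frac{(-1)^j}{j!}\int\psi^{(j)}(x-y)\,g_y^{(j)}(y)\,dy.$$

The $j$th term is at most $\varphi(0)2^{-j/2}$ in absolute value. The terms with $j\ge2k$ therefore contribute at most $3.5\,\varphi(0)2^{-k}$.

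Put $u(s)=(g*\varphi_{2s})(x)$. By Lemma 1 and the heat equation, the remaining terms sum to $\sum_{j<2k}(-1)^ju^{(j)}(1)/j!$. This is the Taylor approximation, about $s=1$, to $u(0)=g(x)$. By (8),

$$|u^{(2k)}(s)|=|g^{(2k-1)}*\varphi_{2s}^{(2k+1)}(x)|\le\varphi(0)\sqrt{(2k-1)!\,(2k+1)!}\;(2s)^{-k-1/2}.$$

The Taylor remainder is consequently at most

$$\int_0^1\frac{s^{2k-1}|u^{(2k)}(s)|}{(2k-1)!}ds\le\varphi(0)\frac{\sqrt{k(2k+1)}}{k-1/2}\,2^{-k}\le3.5\,\varphi(0)2^{-k}.$$

This proves the upper bound.

For the converse, let $\omega=10\sqrt{2k}$ and $\epsilon=e^{-40k}$, and take the density $g\propto\psi(y)(1+\epsilon\cos\omega y)$. With $X\sim\mathcal N(y/2,1/2)$,

$$p(D)^2e^{y^2/4+i\omega y}=e^{y^2/4+i\omega y}\,\mathbb E\,p(X+i\omega)^2.$$

For $\deg p\le k$, a Hermite expansion gives $\mathbb Ep'(X)^2\le2k\,\mathbb Ep(X)^2$. By Taylor's formula,

$$\mathbb E|p(X+i\omega)|^2\le e^{2\omega\sqrt{2k}}\,\mathbb Ep(X)^2=\epsilon^{-1}\mathbb Ep(X)^2.$$

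Hence $g\in\mathcal G_k$.

The functional $h\mapsto\int h(y)\varphi(y)\cos\omega y\,dy$ is bounded by $\|h\|_\infty$. On mixtures it is at most $e^{-\omega^2/4}=e^{-50k}$. On $g$ it is at least $\epsilon\int\psi\varphi/(2+2\epsilon)\ge0.11\epsilon$. The difference exceeds $e^{-43k}$. ∎

*Proof.* [Theorem 2] (i) Translate the sample into $[-R,R]$ and let $g\in\mathcal G_k$. We construct a mixture that dominates $g$ on this interval.

Split the sum $M_0$ of Lemma 1 as $M_{\rm in}+M_{\rm out}$, according to whether $|a_j|\le20R$ or not. Set

$$h=M-M_{\rm in}\ge M_{\rm out},\qquad H=\int h\varphi\ \ge\ \sum_{\rm out}c_je^{a_j^2/2}.$$

Let $p$ be monic of degree $k$, with the inner nodes as roots and any remaining roots at zero. Put $P=p^2$. Then $P(D)h=P(D)M\ge0$. Thus $h=T+w$, where $w\ge0$ is given by (7), $P(D)T=0$, and $T$ has the same derivatives at zero as $M_{\rm out}$ through order $2k-1$.

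Explicitly, $T=\sum_{\rm out}c_jT_{a_j}$. Here $T_a(y)$ is the value at $x=a$ of the Hermite interpolant of $x\mapsto e^{xy}$ at the roots of $P$. For $|a|>20R$ and $|y|\le3R$, Newton's interpolation formula gives

$$|T_a(y)|\le e^{20R|y|}\sum_i\frac{(2|ay|)^i}{i!}\le e^{9R|a|}\le e^{a^2/2-20R^2}.$$

So $|T|\le e^{-20}H$ on $[-3R,3R]$.

Some $z\in[2R,3R]$ has $h(z)\le H/(R\varphi(3R))$, and therefore $w(z)\le3e^{4.5R^2}H$. For $0<t<y\le R$, the formula for $G$ gives

$$G(z-t)\ge2^{2k-1}e^{-60R^2}G(y-t).$$

Since $k\ge50R^2$, it follows that $w(y)\le6\cdot4^{-k}e^{64.5R^2}H\le H/10$. Negative $y$ is symmetric. Hence $h\le H/2$ on $[-R,R]$.

Now $\varphi\cdot(M_{\rm in}+H)$ is a Gaussian mixture of mass one, and $M_{\rm in}+H\ge M+H/2$ on $[-R,R]$. If $g$ is a maximizer, this forces $H=0$, and so $M=M_{\rm in}$. Every maximizer over $\mathcal G_k$ thus lies in $\mathcal G_\infty$, which proves (i).

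(ii) To the right of $y_0=\max Y_i$, replace $\hat g_k$ by its minorant $g_{y_0}$ from Lemma 1. Derivatives through order $2k-1$ match at $y_0$, so (3) is preserved, as are the values at the observations. If the mass had decreased, rescaling would increase the likelihood. Hence $\hat g_k=g_{y_0}$ on a half line. When $\hat g_k$ is a mixture, both sides are analytic and agree everywhere.

(iii) By (10) and Theorem 1, some mixture is at least $(1-7n2^{-k})\hat g_k(Y_i)$ at every observation. Thus $f=L_k-L_\infty$ lies between $0$ and $\epsilon=14n^22^{-k}$.

Fix all coordinates but the $i$th. Let $\alpha$ and $\beta$ be the right derivatives of $L_k$ and $L_\infty$ in that coordinate, and put $\phi=\varphi(\cdot-\mu_i)$. By Lemma 2, $\alpha$ and $\beta$ are nondecreasing and within $s=\sqrt{2\log n}$ of the identity. Integration by parts gives

$$\int(\alpha-\beta)^2\phi=-\int f\phi\,d(\alpha-\beta)-\int f(\alpha-\beta)\phi'\le\epsilon\int\phi\,d\beta+2s\epsilon.$$

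Moreover $\int\phi\,d\beta=-\int\beta\phi'\le1+s$. Integrating over the other coordinates and summing over $i$ gives the bound $n\epsilon(1+3s)\le80n^3\sqrt{\log n}\,2^{-k}$. ∎

The risk bounds rest on an inverse inequality. Below, $\lesssim$ hides absolute constants and $V_I$ denotes total variation on $I$. We write

$$\|u\|_I=\sup_I|u|+|I|\sup_I|u'|+|I|\,V_I(u').$$

**Lemma 3.** *Let $I$ be a unit interval and $I^+$ its $\eta$-neighborhood, where $\eta=e^{-2}$.*

*(a) If $U^{(2k)}\ge0$ on $I^+$, then $\|U\|_I\le(2k)^C\int_{I^+}|U|$.*

*(b) If $P(D)U\ge0$ on $I^+$, where $P$ is monic of degree $2k$ with all roots in $[-A,A]$, the same bound holds with a constant $C(k,A)$.*

*Proof.* (a) Let $k\ge2$, $r\in\{0,1,2\}$ and $s=2k-r$. Fix $x$, and let $W(y)$ be the divided difference $U[x,\dots,x,y]$, with $x$ repeated $r$ times. Then $W(x)=U^{(r)}(x)/r!$, and the divided differences of $W$ of order $s$ are nonnegative.

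At the nodes $z_i=\cos(i\pi/s)$, $0\le i\le s$, the divided difference weights are proportional to $(-1)^i$, halved at the ends. Rescale these nodes, placing $x$ first at $z_0$ and then at $z_1$. This bounds $W(x)$ from below and from above, giving

$$|W(x)|\le2\sum_{j=0,1}\sum_{i\ne j}|W(x+\tau(z_i-z_j))|,\qquad\eta/16\le\tau\le\eta/8.$$

The points on the right are at distances between $c/s^2$ and $\eta/4$ from $x$. For $r=0$, averaging over $\tau$ bounds $|U|$ by $Ck^3\int_{I^+}|U|$ on the $3\eta/4$-neighborhood of $I$. The cases $r=1,2$ then bound $|U'|$ and $|U''|$ on $I$, at the cost of further fixed powers of $k$. For $k=1$, use the case $r=0$ and bound the monotone function $U'$ by slopes of chords.

(b) Test the measure $P(D)U$ against a smooth nonnegative function that is supported in $I^+$ and equals one on $I$. This bounds its mass on $I$ by $C\int_{I^+}|U|$. Based at the left endpoint of $I$, formula (7) writes $U=T+w$, where $P(D)T=0$ and $\|w\|_I\le C\int_{I^+}|U|$. Then $\int_I|T|$ obeys the same bound. Norms on the kernel of $P(D)$ are equivalent, uniformly over the compact set of admissible $P$, so $\|T\|_I$ does too. ∎

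We now set up the argument common to Theorems 3 and 4. Put $\lambda=\log n$ and $\hat g=\hat g_{k'}$, and define

$$u=\frac{\hat g}{g}-1,\qquad f=\frac{\hat g-g}{\hat g+g},\qquad w=\hat\delta_{k'}-\delta=\frac{u'}{1+u},\qquad\Delta=n\int f^2(\hat g+g)=n\int\frac{u^2g}{2+u}.$$

Let $\nu(h)=\sum h(Y_i)-n\int hg$, so that $\nu(f)=\sum f(Y_i)+\Delta/2$. If $(1+h)g\in\mathcal G_{k'}$, then

$$(1+h)\frac g{\hat g}\ge(1+h)(1-f)^2\ge2(1-f)-\frac1{1+h}.$$

Summing over the observations and using (9) gives

$$2\sum f(Y_i)\ge\sum\frac{h(Y_i)}{1+h(Y_i)}. \tag{11}$$

The case $h=0$ gives $\Delta\le2\nu(f)$, a form of the basic inequality for convex classes in van de Geer (2000).

For a set $I$, let $n_I$ count the observations in it and put $N_I=n\int_Ig$. For an interval $I$, let $S_I$ be the supremum of $|\nu(1_{I'})|$ over subintervals $I'$. Symmetrization and Doob's inequality give the first bound below, and integration by parts gives the second:

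$$\mathbb ES_I^2\lesssim N_I,\qquad|\nu(h1_I)|\le S_I\big(\inf_I|h|+V_I(h)\big). \tag{12}$$

*The cells.* Let $b:\mathbb R\to[b_0,\lambda^{-1/2}]$ be 1-Lipschitz, with $b_0>0$. Partition the line into intervals $J$ with $\int_Jdy/b=1$. On each cell $\log b$ varies by at most one, so adjacent lengths differ by a factor of at most $e^2$. Let $J^*$ be the union of $J$ and its two neighbors. Let $\mathcal J$ be the collection of cells meeting $\{g\ge1/n\}$, and let $O$ be the union of the other cells.

Write $\mathbb E_y$ and $v(y)$ for the posterior expectation and variance under $F$. We have

$$\mathbb E_ye^{(\mu-y)^2/2}=\frac{\varphi(0)}{g(y)},\qquad\frac{g(x)}{g(y)}=\mathbb E_ye^{(x-y)(\mu-y)-(x-y)^2/2}.$$

If $g(y)\gtrsim1/n$, Jensen's inequality gives $\mathbb E_ye^{(\mu-y)^2/(2\lambda)}\lesssim1$. It follows that $g(x)\asymp g(y)$ for $|x-y|\le2\lambda^{-1/2}$. So for $J\in\mathcal J$, the density $g$ is constant up to bounded factors on $J^*$, and on that set $|\delta(y)-y|\lesssim\sqrt\lambda$ and $v\lesssim\lambda$. With

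$$m=\int\frac{\min(1,ng)}b\ge1,$$

we therefore have $|\mathcal J|\lesssim m$ and $N_O\le m$.

*The local estimate.* For $J\in\mathcal J$, choose $y_J$ in its closure and put $t=(y-y_J)/|J|$. Let $\zeta=|J|(\mu-\delta(y_J))$, under the posterior at $y_J$. Then

$$\rho(t):=e^{-\delta(y_J)(y-y_J)}M(y)/M(y_J)=\mathbb Ee^{t\zeta}.$$

On $[-2,2]$ we have $\rho\ge1$, and $\rho,\rho',\rho''$ are bounded by absolute constants. Since $\hat g\in\mathcal G_k$, the function $(1+u)\rho$ of $t$ satisfies (3). Set

$$\kappa_J=\frac{4^k\,\mathbb E(\zeta^{2k}e^{2|\zeta|})}{(2k)!}.$$

The function $u\rho+\kappa_J(t/2)^{2k}$ has nonnegative derivative of order $2k$ on $[-2,2]$. Lemma 3(a) now gives, with $\Gamma=(2k)^C$,

$$\|u\|_J\le\Gamma(a_J+\kappa_J),\qquad a_J=\frac1{|J^*|}\int_{J^*}|u|. \tag{13}$$

**Lemma 4.** *Suppose (13) holds for all $J\in\mathcal J$, with some nonrandom $\Gamma\ge1$ and $\kappa_J\ge0$. Put $t_J=\min(1,\|u\|_J)$ and $B=\sum_{\mathcal J}N_J\kappa_J^2$. Then*

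$$Q:=\mathbb E\sum_{\mathcal J}N_Jt_J^2\lesssim\Gamma^4(m+B),\qquad\mathrm{Reg}_{k'}\lesssim\Gamma^4b_0^{-2}(m+B).$$

*Proof.* We first claim that

$$\sup_J|f|+V_J(f)\lesssim t_J. \tag{14}$$

For $t_J<1$ this follows from $f=u/(2+u)$. In general $f=\tanh((K-\log\rho)/2)$, where $K=\log((1+u)\rho)$ is convex, and $\log\rho$ and its derivative in $t$ are bounded. Hence $V_J(f)\lesssim V_J(\tanh(K/2))+1\lesssim1$, which proves the claim.

Let $X=\sum N_Jt_J^2$ and $Z=\sum S_J^2/N_J$, so that $\mathbb EZ\lesssim m$. Jensen's inequality for the convex function $x^2/(2+x)$, $x\ge0$, gives

$$N_J\min(1,a_J)^2\lesssim n\int_{J^*}\frac{u^2g}{2+u}.$$

Hence (13) implies $X\lesssim\Gamma^2(\Delta+B)$. By (12) and (14),

$$\Delta\le2\nu(f)\lesssim\sqrt{XZ}+n_O+N_O.$$

Combining the two gives $X\lesssim\Gamma^4(Z+n_O+N_O+B)$, which proves the bound on $Q$.

For the regret, let $e_i=\delta(Y_i)-\mu_i$. Let $S_J'$ be the supremum of $|\sum e_i1\{Y_i\in I\}|$ over intervals $I\subset J$. These sums have mean zero because $\delta$ is the Bayes rule for $F$. As in (12),

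$$\mathbb ES_J'^2\lesssim n\int_Jvg\lesssim N_J/|J|^2.$$

If $t_J\le1/2$, then

$$\sup_J|w|+V_J(w)\lesssim t_J/|J|. \tag{15}$$

If $t_J>1/2$, the same bound holds for the sequence of values of $w$ at the ordered observations in $J$. Indeed, both rules are nondecreasing and, by (10), take values within $C\sqrt\lambda\le C/|J|$ of $y_J$ there. Summation by parts and $n_J\le N_J+S_J$ give

$$\sum_{Y_i\in J}\{w(Y_i)^2+2w(Y_i)e_i\}\lesssim\frac{n_Jt_J^2}{|J|^2}+\frac{S_J't_J}{|J|}\lesssim\frac1{b_0^2}\Big(N_Jt_J^2+\frac{S_J^2+|J|^2S_J'^2}{N_J}\Big).$$

The sum over $\mathcal J$ has expectation $\lesssim b_0^{-2}(Q+m)$. By (10) and the Gaussian tail bound, observations in $O$ contribute an expected loss $\lesssim\lambda N_O+1\lesssim b_0^{-2}m$. ∎

*Proof.* [Theorem 3] Take the constant function $b=\beta/\sqrt\lambda$, with $0<\beta\le1$, and let $y_J$ minimize $v$ on the closure of $J$. Then $\zeta=\beta\xi$, where $\mathbb E\xi^2=v(y_J)/\lambda$ and $\mathbb Ee^{\xi^2/4}\lesssim1$. By Cauchy–Schwarz,

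$$\mathbb E(\xi^{2k}e^{2|\xi|})\le(Ck)^k\sqrt{v(y_J)/\lambda}.$$

Since $(4Ck)^k/(2k)!$ is bounded, $\kappa_J^2\lesssim\beta^{4k}v(y_J)/\lambda$. As $\mathcal R=n\int vg$, this gives $B\lesssim\beta^{4k}\mathcal R/\lambda$. Also $m=d_n/(\lambda\beta)$. Lemma 4 yields

$$\mathrm{Reg}_{k'}\lesssim\Gamma^4\big(d_n\beta^{-3}+\mathcal R\beta^{4k-2}\big).$$

Choose $\beta=\min\{1,(d_n/\mathcal R)^{1/(4k+1)}\}$. ∎

*Proof.* [Theorem 4] Constants may now depend on $A$. Note that $|\zeta|\le2A|J|$ and $\int\min(1,ng)\lesssim\sqrt\lambda$.

(ii) Let $P$ be the square of a monic polynomial of degree $k$ whose roots are the atoms of $\zeta$, repeated if necessary. Then $P(D)\rho=0$, so $P(D)(u\rho)\ge0$. Lemma 3(b) gives (13) with $\kappa_J=0$ and $\Gamma=C(k,A)$. Apply Lemma 4 with $b=\lambda^{-1/2}$, for which $m\lesssim\lambda$.

(i) Take $k'=k$ and put $H=n^{1/(4k+1)}$. The symbol $\Pi$, with or without a subscript, denotes a quantity of the form $(2k)^C$; without a subscript, $C$ may change from line to line. We choose $c_0$ last, and then $n_0$. We may assume $2k\le\lambda$, and we have $\lambda^{1/(5c_0)}\le H\le n^{1/5}$. Thus $H$ can be made to exceed any prescribed power of $\lambda\Pi$.

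*The upper bound.* Take

$$b(y)=\min\{\lambda^{-1/2},\ e^{y^2/(16k)}/(eH)\},\qquad b_0=1/(eH).$$

Where the second term is the smaller, $y^2\le16k+4\lambda$, so $b$ is 1-Lipschitz. We have $m\lesssim\lambda+\sqrt kH$. For $y\in J$,

$$\kappa_J^2\lesssim|J|^{4k}\le H^{-4k}e^{y^2/4},$$

so $B\lesssim nH^{-4k}=H$. Lemma 4 gives $Q\le\Pi H$ and $\mathrm{Reg}_k\le\Pi H^3$.

For the lower bound we show that $\sum f(Y_i)$ is large, and then that only a rapidly varying $f$ can account for this.

*A lower bound on $\sum f(Y_i)$.* Let $\chi$ be the derivative of $\exp\{-1/(t(1-t))\}1_{(0,1)}(t)$. Then $\int\chi=0$, and Cauchy's estimates give $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^2$. For an integer $q\ge1$ and signs $s_j$, define $h$ by

$$h(y)g(y)=\epsilon\sum_{j=0}^{q-1}s_j\chi(qy-j).$$

For $\deg p\le k$ and $y\in[0,1]$, condition (6) gives $p(D)^2M\gtrsim e^{-Ak}|p|^2$. On the other hand,

$$|p(D)^2(hM)|\le\epsilon q^{2k}(2k)^{Ck}|p|^2.$$

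So there is a $\Pi_1$ such that $\epsilon\le(\Pi_1q)^{-2k}$ implies $|h|\le1/2$ and $(1+h)g\in\mathcal G_k$, for all choices of signs. Since $\sqrt{H/n}=H^{-2k}$, we may take

$$q=\lfloor H/\Pi_1\rfloor,\qquad\epsilon=c_1\sqrt{q/n},\qquad0<c_1\le1.$$

The sum $X_j=\sum_i\chi(qY_i-j)/g(Y_i)$ has mean zero, variance $\asymp n/q$, and fourth moment $\lesssim(n/q)^2$. Hence $\mathbb E|X_j|\gtrsim\sqrt{n/q}$. With $s_j=\operatorname{sign}X_j$, we obtain $\mathbb E\sum h(Y_i)\gtrsim c_1q$, while $\sum h(Y_i)^2\lesssim c_1^2q$. Apply (11), use $h/(1+h)\ge h-2h^2$, and take $c_1$ small. This gives

$$\mathbb E\{\nu(f)-\Delta/2\}=\mathbb E\sum f(Y_i)\ge H/\Pi_2. \tag{16}$$

*Removing the tails.* Put $T^2=C_2k\log(2k)$, and call a cell central if it meets $[-T,T]$. The number of noncentral cells in $\mathcal J$ is at most a constant times

$$m'=\lambda+\sqrt k\,H(2k)^{-C_2/16}.$$

By (12), (14) and Cauchy–Schwarz, these cells and $O$ contribute $\lesssim\sqrt{Qm'}+\sqrt\lambda$ to $\mathbb E\nu(f)$. For $C_2$ large and $c_0$ small, this contribution is at most $H/(4\Pi_2)$.

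Since $T^2\le C_2c_0\lambda$, we may also assume that $g\ge n^{-0.01}$ on the central cells. They then belong to $\mathcal J$, number at most $\Pi H$, and satisfy

$$|J|\le\Pi/H,\qquad N_J\gtrsim n^{0.99}/H. \tag{17}$$

*Removing the slow variation.* Group the central cells into blocks $I$ of $L$ consecutive cells, the last possibly shorter. We have

$$S_I\inf_I|f|\le\frac{S_I^2}{2N_I}+\frac n2\int_If^2g.$$

Therefore

$$\mathbb E\Big\{\sum_IS_I\inf_I|f|-\Delta/2\Big\}\lesssim m/L+1.$$

For a suitable integer $L\le\Pi$, the left side is at most $H/(4\Pi_2)$. Write $I(J)$ for the block containing $J$. From (12) and (16) we conclude that

$$\mathbb E\sum_{J\text{ central}}S_{I(J)}V_J(f)\ge H/(2\Pi_2). \tag{18}$$

Each block has length at most $\Pi/H\le\lambda^{-1/2}$. So $g$ is constant on it up to bounded factors, and $N_{I(J)}\le\Pi N_J$.

*From variation to loss.* We have $|f'|\le|w|/2$. If $t_J\le1/2$, apply (12) and (15) to $|w|$; otherwise use (14). In both cases,

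$$V_J(f)\lesssim\frac{|J|}{N_J}\sum_{Y_i\in J}|w(Y_i)|+\frac{S_Jt_J}{N_J}+t_J^2. \tag{19}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the event $\Omega=\{S_{\mathbb R}\le n^{0.55}\}$ fails with probability at most $2e^{-n^{0.1}/2}$. The sum in (18) is always $O(n^2)$, so the complement of $\Omega$ contributes $o(1)$.

By (17) and $Q\le\Pi H$, sums over central cells satisfy

$$\mathbb E\sum t_J^2\le\Pi H^2n^{-0.99},\qquad\mathbb E\sum t_J\le\Pi H^{3/2}n^{-0.495}.$$

Since $H\le n^{1/5}$, the second and third terms of (19) contribute to (18), on $\Omega$, at most $\Pi Hn^{-0.085}$ and $\Pi Hn^{-0.24}$ respectively. Both are negligible beside $H/\Pi_2$.

On $\Omega$ we also have $n_J\le2N_J$. For iid means, $\mathrm{Reg}_k=\mathbb E\sum w(Y_i)^2$. Applying Cauchy–Schwarz to the first term of (19) therefore gives

$$\frac H{\Pi_2}\lesssim\mathrm{Reg}_k^{1/2}\Big(\sum_{J\text{ central}}\frac{|J|^2\,\mathbb ES_{I(J)}^2}{N_J}\Big)^{1/2}\le\Big(\frac{\Pi\,\mathrm{Reg}_k}H\Big)^{1/2}.$$

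Hence $\mathrm{Reg}_k\ge H^3/\Pi$. ∎

*Proof.* [Corollary] The coefficients of the orthonormal Legendre polynomials on a fixed interval grow at most geometrically with the degree. So (6) holds with a single $A$ for all $k$. If $k_n=o(\log n/\log\log n)$ along a subsequence, the lower bound of Theorem 4(i) exceeds every power of $\log n$ along it. For the converse, apply Theorem 3 with $k'=k_n$ and $k=\min(k_n,\lfloor\log n\rfloor)$, using $\mathcal R\le n$ and $d_n=O(\log^2n)$. ∎
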